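\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\dist}{\mathrm{dist}}

\title{Learning with Improvements in the Dark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In PAC learning with improvements, users move to a point that the published classifier accepts, and are judged by their true label at that point. Attias et al.\ asked for a characterization of improper learnability in this model. For users who move within a norm ball in $\R^d$, it was not known whether finite VC dimension suffices, or how many samples halfspaces require. We answer both questions by studying the \emph{enlargement set} of Ghalme et al., the set of users who move into the region where the classifier is wrong. We show that a class is learnable on every subset of the feature space if and only if the well-separated sets that it shatters have bounded size. In particular, every VC class is learnable under every distribution, and the optimal worst-case dependence on the error is $\widetilde\Theta(1/\epsilon^2)$. On a single fixed feature space, no first-order dimension characterizes randomized learnability. Finally, halfspaces with Euclidean improvements have sample complexity $2^{\Theta(d)}$ at small constant error, and the lower bound holds for a known distribution. If users are known to take the cheapest move, polynomially many samples suffice.
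\end{abstract}

\section{Introduction}

People change in response to the rules that classify them. In strategic classification the change is cosmetic \citep{hardt}, but often it is real. Consider a bank that publishes its lending criteria. A rejected applicant may pay off a debt or take a steadier job in order to meet them. The bank then cares whether she is creditworthy \emph{after} the change. \citet{attias} formalized this as \emph{PAC learning with improvements}. Each user has a set of feature vectors within her reach. If she is rejected, she moves to an accepted point of this set when there is one, and the bank does not control which.

Which classes can the bank learn, if it may publish any classifier it likes? \citet{attias} showed that finite VC dimension is in general neither necessary nor sufficient, and they left open a characterization in terms of the class and the improvement sets. \citet{sharma} characterized proper learning under arbitrary improvement sets. For improper learning they turned to the most natural geometric case, in which users move within a ball. They showed that memorization succeeds if the distribution can be covered by few balls. Without an assumption on the distribution, the ball case remained open, even for linear classifiers.

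We approach it with an idea from a different setting. \citet{ghalme} study users who cannot see the bank's classifier and respond to an estimate of it. They observe that the region where the estimate is wrong may have tiny mass while the set of users who \emph{move into} that region, the enlargement set, is large. Learning with improvements has the same structure with the roles shifted. The hidden rule is the ground truth, and the estimate to which users respond is the bank's own classifier. So the bank must control an enlargement set, although it has never seen a label at most of the places where users can go. We determine how many samples this takes.

{\bf Our Results.}
Our general results hold for improvement sets that admit a \emph{tiling} (Sec.~\ref{sub:defs}). These include balls of any norm on $\R^d$ and neighborhoods in graphs of bounded degree. Call a set \emph{separated} if none of its points can reach another, and let $k$ be the largest size of a separated set that the class shatters. We prove that the class is learnable on every subset of the feature space if and only if $k$ is finite (Thm.~\ref{thm:char}). For balls in $\R^d$, a sample of size $2^{O(d)}\,\widetilde O(k/\epsilon^2)$ gives error $\epsilon$ under every distribution (Thm.~\ref{thm:upper}). The term $k/\epsilon^2$ is needed already on the line, although the problem is realizable (Prop.~\ref{prop:rate}). We also show why the characterization ranges over subsets: on one fixed feature space, no dimension defined by first-order conditions characterizes learnability by randomized learners (Prop.~\ref{prop:nodim}).

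We then turn to linear classifiers (Sec.~\ref{sub:linear}). One might expect the factor $2^{O(d)}$ to be an artifact of tiling space. We show that it is not. With Euclidean balls, every learner for halfspaces needs $2^{\Omega(d)}$ samples to reach a certain constant error (Thm.~\ref{thm:linear}). This holds even if the learner is improper, randomized, and knows the distribution. Finally, we show that this cost comes from not knowing which move a user will choose. A learner who knows that users take the cheapest move needs only $\mathrm{poly}(d,1/\epsilon)$ samples (Sec.~\ref{sec:powerful}).

{\bf More Related Work.}
\citet{attias} give learners for intersection-closed classes, and for homogeneous halfspaces under spherically symmetric distributions. \citet{sharma} treat halfspaces with label noise under isotropic log-concave distributions. \citet{ashkezari} characterize online mistake bounds in a model where the learner sees each user before choosing a classifier. \citet{shrivastava} learn linear classifiers under a single-index outcome model with a known cheapest response.

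When users game rather than improve, the picture is the reverse of ours. Halfspaces keep strategic VC dimension at most $d+1$ under a common norm cost \citep{sundaram}, whereas a class of VC dimension one on the line can have infinite strategic VC dimension \citep{filmus}.

Our learner adapts the min-max abstention objective of \citet{kalai}. The square-root rate and its lower bound parallel those of \citet{goldwasser} for selective classification. Those works decide whether to predict at given test points, while we must also choose the points to which users are sent. Doubling geometry was used for tolerant robust learning by \citet{ashtiani}. That a small error region can have a large neighborhood in high dimension is familiar from adversarial examples \citep{mahloujifar}. This alone does not give our lower bound, because the learner may accept only a sparse set of points.

\section{Preliminaries and Our Learning Setup}

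{\bf Classification.}
Let $\X$ be a feature space and $D$ a distribution on it. We identify a classifier with the set of points that it accepts. The ground truth $h$ belongs to a known class $\calH\subseteq 2^{\X}$, and the points of $h$ are called positive. Following \citet{hardt}, we call the learner \emph{Jury}. He receives iid points from $D$ labeled by $h$ and publishes a set $f\subseteq\X$. This set need not belong to $\calH$. Jury may be randomized unless we say otherwise.

{\bf Learning with Improvements \citep{attias}.}
Each user $x$ has a known \emph{improvement set} $\Delta(x)\subseteq\X$. Without loss of generality, $x\in\Delta(x)$. Her possible responses to $f$ are
\[
\Delta_f(x)=\begin{cases}\Delta(x)\cap f & \text{if } x\notin f \text{ and } \Delta(x)\cap f\neq\emptyset,\\ \{x\} & \text{otherwise.}\end{cases}
\]
Jury \emph{errs} on $x$ if $f$ and $h$ disagree at some point of $\Delta_f(x)$. We write $\err(f,h)$ for the probability of this event when $x\sim D$. Jury is thus \emph{in the dark} about the user's choice, and must be right about all of her options.

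We call $\calH$ \emph{learnable on $\X$} if for every $\epsilon>0$ there are a sample size and a learner with $\ex[\err(f,h)]\le\epsilon$ for all $D$ and all $h\in\calH$. The least such size is the \emph{sample complexity}. By Markov's inequality, this notion of learnability agrees with the usual high-probability one. Learnability on a subset $\X'\subseteq\X$ refers to the instance in which every concept and every improvement set is intersected with $\X'$. This models a restriction on which feature vectors are feasible.

As is customary, we assume that the events under discussion are measurable. All of our lower bounds use finitely supported distributions. Balls are closed, and $\|\cdot\|$ is the Euclidean norm.

\section{Jury in the Dark}

We first describe where Jury's error comes from. We then give the general results, and finally specialize to linear classifiers. Proofs are in App.~\ref{app}.

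\subsection{The Enlargement Set and Related Definitions}\label{sub:defs}

{\bf Enlargement Set.}
Let $S=f\setminus h$ be the false positives. In analogy with \citet{ghalme}, the \emph{enlargement set} consists of the users who may move into $S$:
\[
E=\{x\notin f \mid \Delta(x)\cap S\neq\emptyset\}.
\]
Let $O=\{x\in h\mid \Delta(x)\cap f=\emptyset\}$ be the positive users who are shut out. Checking the cases in the definition of $\Delta_f$ gives the following.

\begin{lemma}\label{lem:dec}
Jury errs exactly on $S\uplus E\uplus O$.
\end{lemma}

Ordinary learning controls $S$ and $O$, since both lie where $f$ and $h$ disagree. It does not control $E$. One false positive of mass zero can attract a constant fraction of the population.

{\bf Tilings.}
We use only the following geometric property of $\Delta$.

\begin{definition}[Tiling]
A \emph{$C$-tiling} is a partition of $\X$ into nonempty cells, each given one of $C$ colors, such that for every $x$:\\
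(i) the cell of $x$ is contained in $\Delta(x)$, and\\
(ii) $\Delta(x)$ meets at most one cell of each color.
\end{definition}

A $C$-tiling of $\X$ restricts to a $C$-tiling of every subset.

\begin{lemma}\label{lem:tile}
Balls of a fixed radius $r>0$ in any norm on $\R^d$ admit a $13^d$-tiling. If every improvement set has at most $b$ points and every point lies in at most $b$ users' improvement sets, then there is a $b^2$-tiling.
\end{lemma}

If users move within a ball in only $d'$ of the features, we tile separately for each value of the other features and get $C=13^{d'}$.

\begin{definition}[Separated VC dimension]
A set is \emph{separated} if $x'\notin\Delta(x)$ for all distinct $x,x'$ in it. The \emph{separated VC dimension} $\VC_\Delta(\calH)$ is the supremum of the sizes of finite separated sets shattered by $\calH$.
\end{definition}

Clearly $\VC_\Delta(\calH)\le\VC(\calH)$. For balls in a bounded subset of $\R^d$, it is finite for every class.

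\subsection{Main Results}\label{sub:main}

Our first result says that a tiling lets Jury control the enlargement set.

\begin{theorem}\label{thm:upper}
Suppose that $\Delta$ admits a $C$-tiling and $k=\VC_\Delta(\calH)<\infty$. For every $n\ge1$ there is a deterministic learner that uses $2n$ samples and satisfies, for all $D$ and all $h\in\calH$,
\[
\ex[\err(f,h)]\le 6C\ln(2n+2)\sqrt{k/n}.
\]
\end{theorem}

Jury accepts at most one point in each cell, so that each user has at most $C$ destinations. He chooses these points to minimize the worst-case number of sampled users who can reach a false positive, plus a penalty for leaving cells empty. The chosen points may be far from any labeled example. The key step is an exchange argument: if many positive users were shut out, accepting their own locations would lower the objective.

We can now state the characterization.

\begin{theorem}\label{thm:char}
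Suppose that $\Delta$ admits a $C$-tiling for some finite $C$. Then $\calH$ is learnable on every $\X'\subseteq\X$ if and only if $\VC_\Delta(\calH)<\infty$. This holds for deterministic and for randomized learners.
\end{theorem}

Combining Lem.~\ref{lem:tile} with Thm.~\ref{thm:upper} removes the coverability assumption of \citet{sharma} for all VC classes.

\begin{corollary}\label{cor:vc}
Let $\X\subseteq\R^d$, and let users move within balls of a fixed radius in any norm. Every class of finite VC dimension is learnable, with sample complexity $2^{O(d)}\,\widetilde O(\VC(\calH)/\epsilon^2)$. The bound does not depend on the radius or on the diameter of $\X$.
\end{corollary}

{\bf The Rate.}
Without improvements, the optimal realizable error is of order $k/n$. Enlargement slows this down, and Thm.~\ref{thm:upper} is tight in $k$ and $n$ up to the logarithm.

\begin{proposition}\label{prop:rate}
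Let users move within unit balls in $\R$. For every $k\ge1$ there is a class with $\VC(\calH)=\VC_\Delta(\calH)=k$ such that every learner with $n\ge k$ samples has $\ex[\err(f,h)]\ge\frac1{24}\sqrt{k/n}$ for some $D$ and some $h\in\calH$.
\end{proposition}

{\bf A Single Feature Space.}
One could ask for a dimension that decides learnability on $\X$ alone. We formalize this in the spirit of the finite-character requirement of \citet{bendavid}. A \emph{first-order dimension} assigns to each instance $(\X,\calH,\Delta)$ a value in $\{0,1,\dots,\infty\}$, so that for each integer $k$ the statement ``the value is at least $k$'' is a first-order sentence. The sentence may quantify over points and concepts, and may use equality and the relations $x\in h$ and $x'\in\Delta(x)$. The VC, Littlestone and separated VC dimensions all have this form.

\begin{proposition}\label{prop:nodim}
There are two instances, both with unit balls on a subset of $\R$, on which every first-order dimension takes the same value, and exactly one of which is learnable by a randomized learner.
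\end{proposition}

\subsection{Linear Classifiers}\label{sub:linear}

For halfspaces, Cor.~\ref{cor:vc} gives a distribution-free bound that is exponential in $d$. Our main lower bound shows that this cannot be avoided.

\begin{theorem}\label{thm:linear}
There are absolute constants $c,\epsilon_0,R>0$ such that the following holds for all large $d$. Let users move within Euclidean unit balls in $\R^d$. There is a distribution $D$, supported on finitely many points of norm at most $R$, such that every learner with at most $e^{cd}$ samples has $\ex[\err(f,h)]>\epsilon_0$ for some halfspace $h$ through the origin.
\end{theorem}

By scaling, the same bound holds for balls of any positive radius. Together with Cor.~\ref{cor:vc}, this gives the following.

\begin{corollary}
For every fixed $\epsilon\in(0,\epsilon_0]$ and every radius $r>0$, the sample complexity of halfspaces in $\R^d$ with Euclidean ball improvements is $2^{\Theta(d)}$.
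\end{corollary}

In the proof, $D$ consists of one negative user near the tip of a thin cone, a chain of layers of positive users along the cone, and a wider outer layer. A random \emph{hidden} halfspace cuts off an exponentially small part of the positive layers, so the sample does not reveal it. Yet almost every user can reach the part that is cut off. If Jury accepts much of one layer, the previous layer falls into the enlargement set unless he accepts it too. Since the chain begins with a negative user, he must reject almost all of it.

Jury might still serve the outer layer through a sparse set of destinations that the chain cannot reach. To rule this out we add $O(d)$ \emph{facet} halfspaces, which label the support identically and force these destinations to stay close to the cone. A convexity calculation then puts the destinations within reach of the chain.

{\bf Discussion.}
On this distribution, $O(d)$ samples suffice for ordinary learning to any fixed error. Since the support has constant radius, memorizing the positive examples learns \emph{every} class with improvements from $2^{O(d)}$ samples \citep{sharma}. Hence, knowing that the truth is linear saves at most a constant factor in the exponent. Our constants $c$ and $\epsilon_0$ are very small, and we have not tried to optimize them.

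\section{All-Powerful Jury}\label{sec:powerful}

\citet{ghalme} call Jury \emph{all-powerful} if he knows how users respond. We show that such knowledge removes the exponential cost in Thm.~\ref{thm:linear}. Suppose that users take the cheapest move. If Jury publishes a nonempty closed convex set $f$, user $x$ moves to its Euclidean projection $P_f(x)$ when this point is within reach, and otherwise stays. Jury errs if $f$ and $h$ disagree at her final position.

\begin{proposition}\label{prop:powerful}
If users take the cheapest move within a Euclidean ball, then a randomized learner achieves expected error $\epsilon$ for halfspaces in $\R^d$, under every distribution, with $\widetilde O(d^5/\epsilon^3)$ samples.
\end{proposition}

\begin{proof}
Split the sample into parts $T$ and $U$ of size $n\ge d+1$. If $T$ has no positive point, publish $\emptyset$. This case contributes at most $\max_p p(1-p)^n\le 1/n$ to the expected error.

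Otherwise, write $g_\theta=\{x\mid\theta\cdot(x,1)\ge0\}$, and let $\Theta$ be the cone of all $\theta\in\R^{d+1}$ for which $g_\theta$ contains the positive points of $T$. The intersection of $\Theta$ with an orthant is generated by its extreme rays. Each ray lies on a line cut out by $d$ out of at most $n+d+1$ hyperplanes. So $\Theta$ has a generating set $\Theta_0$ of size at most $2(n+d+1)^d$. By Carath\'eodory's theorem, $h$ contains an intersection of at most $d+1$ sets $g_\theta$ with $\theta\in\Theta_0$.

Let $\mathcal F$ consist of the intersections of $t$ such sets, with repetitions allowed. These intersections are nonempty. Put $e(f,\theta)=\pr_{x\sim D}\{P_f(x)\notin g_\theta\}$. An error on $x$ requires $x\in h\setminus f$ or $P_f(x)\notin h$. So the error of $f\in\mathcal F$ drawn from a distribution $\nu$ is at most
\begin{equation}\label{eq:cheap}
t\max_{\theta\in\Theta_0}D(h\setminus g_\theta)+(d+1)\max_{\theta\in\Theta_0}\ex_{f\sim\nu}\,e(f,\theta).
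\end{equation}
The sets $h\setminus g_\theta$ miss $T$ and come from a class of VC dimension at most $d+1$. By the $\epsilon$-net theorem \citep{blumer}, the first maximum has expectation $O(d\log n/n)$.

For the second maximum we use the support-constraint argument of \citet{calafiore}. Draw $\theta_1,\dots,\theta_{t+1}$ iid from any distribution on $\Theta_0$, and fix $x$. By the optimality conditions and Carath\'eodory's theorem, the projection of $x$ onto $\bigcap_i g_{\theta_i}$ equals its projection onto the intersection of at most $d$ of these sets. Removing any other set leaves the projection unchanged. By symmetry, the projection onto the intersection of the first $t$ sets lies outside the last with probability at most $d/(t+1)$. The minimax theorem for finite games now gives a $\nu$ for which the second maximum is at most $d/(t+1)$.

Jury estimates every $e(f,\theta)$ on $U$, chooses $\nu$ to minimize the estimated maximum, and publishes $f\sim\nu$. By Hoeffding's inequality and a union bound, the largest estimation error has expectation $O(\sqrt{td\log n/n})$. So \eqref{eq:cheap} has expectation
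\[
O\Big(\frac{td\log n}{n}+\frac{d^2}{t}+d\sqrt{\frac{td\log n}{n}}\Big).
\]
Taking $t$ of order $d^2/\epsilon$ and $n=\widetilde O(d^5/\epsilon^3)$ completes the proof.
\end{proof}

\section{Discussion}

When users improve within a ball, finite VC dimension still guarantees learnability. Controlling the enlargement set, however, can cost an extra factor of $1/\epsilon$ and a factor exponential in the number of improvable features. The exponential factor appears even for linear rules, and for them it disappears once the users' choices are predictable.

Some cases of the general characterization question lie outside our results. Thm.~\ref{thm:char} needs a tiling, so it does not cover improvements that are possible in one direction only. Prop.~\ref{prop:nodim} relies on randomization, and it leaves open whether a dimension characterizes deterministic learnability on one fixed space. Our learners also make no attempt at computational efficiency.

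\appendix
\section{Missing Proofs}\label{app}

\subsection{Proofs for Sections \ref{sub:defs} and \ref{sub:main}}

\begin{proof}[Proof of Lemma \ref{lem:tile}]
Take a maximal set of centers at pairwise distances greater than $r/2$, and assign each point to a center within distance $r/2$. The resulting cells have diameter at most $r$, which gives (i). If one ball meets two cells, their centers are within $3r$ of each other. Balls of radius $r/4$ around the centers are disjoint. Comparing volumes, at most $13^d$ centers lie within $3r$ of a given center, including itself. Greedy coloring gives (ii).

For the second claim, use singleton cells. Each point shares an improvement set with at most $b(b-1)$ others, so $b^2$ colors suffice.
\end{proof}

{\bf The Selection Rule.}
Fix $\lambda>0$. Let $V\subseteq\calH$ be nonempty. Let $W$ be a multiset of at most $n+1$ cells, in which cell $c$ has multiplicity $\mu(c)$. A \emph{selection} $y$ assigns to each distinct cell $c$ of $W$ either a point $y_c\in c$ or the symbol $\bot$. In the latter case we say that $c$ is \emph{dropped}. The cost of $y$ is
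\[
\Psi(y)=\max_{g\in V}\sum_{c:\;y_c\in\X\setminus g}\mu(c)\;+\;\lambda\sum_{c:\;y_c=\bot}\mu(c).
\]
The cost takes finitely many values, so it has a minimizer. Fix one for each pair $(V,W)$, and call it $y(V,W)$.

\begin{lemma}\label{lem:select}
The selection $y=y(V,W)$ has the following properties.\\
(a) For every $g\in V$, we have $\sum_{c:\,y_c\in\X\setminus g}\mu(c)\le\lambda(n+1)$.\\
(b) Let $Q$ be a set of points in distinct dropped cells. If $|Q\setminus g|\le M$ for every $g\in V$, then $|Q|\le 2M\log_2(2n+2)/\lambda$.
\end{lemma}

\begin{proof}
Dropping every cell costs at most $\lambda(n+1)$, which proves (a). For (b), let $Q^{(t)}$ be the points of $Q$ whose cell has multiplicity in $[2^t,2^{t+1})$. At most $\log_2(2n+2)$ of these sets are nonempty. Change $y$ by selecting each point of $Q^{(t)}$ in its cell. The first term of $\Psi$ rises by at most $2^{t+1}M$, and the second falls by at least $\lambda2^t|Q^{(t)}|$. Since $y$ is a minimizer, $|Q^{(t)}|\le2M/\lambda$. Now sum over $t$.
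\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Singletons are separated, so if $k=0$ the class has one concept, and Jury publishes it. Assume $k\ge1$ and set $\lambda=3\ln(2n+2)\sqrt{k/n}$.

\textbf{The learner.} Split the sample into parts $T$ and $U=(x_1,\dots,x_n)$ of size $n$. Let $V$ be the set of concepts consistent with $T$, so that $h\in V$. Let $c_j(x)$ be the cell of color $j$ that meets $\Delta(x)$, if there is one. Let $W_j$ be the multiset of those cells $c_j(x_1),\dots,c_j(x_n)$ that exist. Jury treats each cell $c$, of color $j$, as follows.
\begin{itemize}
\item If $c$ contains a positive point of $T$ or $U$, he accepts one such point.
\item Otherwise he adds one copy of $c$ to $W_j$, and accepts the point that $y(V,W_j+c)$ selects in $c$, if any.
\end{itemize}
He rejects all other points.

Let $x_{n+1}\sim D$ be the test user. Let $y^j$ be the selection for $V$ and the multiset of those cells $c_j(x_1),\dots,c_j(x_{n+1})$ that exist. It is invariant under permutations of $x_1,\dots,x_{n+1}$. In the cell $c_j(x_{n+1})$, Jury either accepts a known positive point or acts as $y^j$ does.

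\textbf{The sets $S$ and $E$.} If $x_{n+1}\in S\cup E$, then $\Delta(x_{n+1})$ contains a false positive. So for some $j$, the selection $y^j$ picks a point outside $h$ in $c_j(x_{n+1})$. By exchangeability and Lem.~\ref{lem:select}(a), this has probability at most $\lambda$ for each $j$.

\textbf{The set $O$.} Among all $2n+1$ examples, let $Q_j$ consist of the positive ones that lie in a cell of color $j$ and are the only positive example in that cell, counting repetitions. Points in distinct cells of one color cannot reach each other, by $x\in\Delta(x)$ and property (ii). So $Q_j$ is separated. By Sauer's lemma, there are at most $(2n+2)^k$ sets of the form $A=Q_j\setminus g$ with $g\in\calH$.

Put $M_j=\max_{g\in V}|Q_j\setminus g|$. Condition on the $2n+1$ examples up to their order. This fixes $Q_j$, and $T$ is a uniformly random choice of $n$ of the examples. If $g\in V$, then $T$ avoids $Q_j\setminus g$. A fixed set $A$ is avoided with probability at most $\big(\frac{n+1}{2n+1}\big)^{|A|}\le(2/3)^{|A|}$. Hence
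\[
\ex\,(3/2)^{M_j}\le\sum_A(3/2)^{|A|}\,\pr\{T\text{ avoids }A\}\le(2n+2)^k.
\]
By Jensen's inequality, $\ex M_j\le2.5\,k\ln(2n+2)$.

Suppose that $x_{n+1}\in O$ and that its cell has color $j$. By property (i), Jury accepts nothing in this cell. So $x_{n+1}\in Q_j$, and $y^j$ drops its cell. By Lem.~\ref{lem:select}(b), at most $2M_j\log_2(2n+2)/\lambda$ of the points $x_1,\dots,x_{n+1}$ have both properties. By exchangeability, $x_{n+1}$ has both with probability at most $8k\ln^2(2n+2)/(\lambda n)$.

Summing over the colors and using Lem.~\ref{lem:dec},
\[
\ex[\err(f,h)]\le C\Big(\lambda+\frac{8k\ln^2(2n+2)}{\lambda n}\Big)\le6C\ln(2n+2)\sqrt{k/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Restricting to a subset preserves the tiling and does not increase $\VC_\Delta$. So sufficiency follows from Thm.~\ref{thm:upper}.

Suppose that $\VC_\Delta(\calH)=\infty$. By the pigeonhole principle, some color $j$ contains arbitrarily large separated shattered sets. By property (i), each has at most one point in any cell. We can therefore choose shattered sets $Z_1,Z_2,\dots$ of color $j$, with $|Z_t|=t$, so that no cell is used twice. To choose $Z_t$, start with a large enough set and discard its points in the finitely many cells already used.

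By property (ii), $\X'=\bigcup_tZ_t$ is separated. No user can move in $\X'$, so the error there is the ordinary classification error. The class has infinite VC dimension on $\X'$, so it is not learnable there, even by a randomized learner \citep{blumer}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\calH$ consist of the sets obtained by deleting at most $k$ points from $\{4,8,12,\dots\}$. Both dimensions equal $k$. Put $s=\lceil2\sqrt{n/k}\rceil$, so that $2\le s\le3\sqrt{n/k}$. Divide the \emph{sites} $1,\dots,ks$ into $k$ blocks of size $s$. In each block, independently mark one uniformly random site $i$, and let $h$ delete $4i$. The distribution $D$ picks a uniform site $i$. It then outputs $4i$ with probability $1/s$, and the negative point $4i+1$ otherwise.

Call site $i$ \emph{unseen} if $4i$ is not in the sample. Condition on the sample and on $f$. Consider an unseen site $i$ in a block that has $u\ge2$ unseen sites, one of which is the marked site. Then $i$ is marked with conditional probability $1/u$. We bound the expected error on a user drawn from site $i$.

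\textbf{Case a} ($4i\in f$): If $i$ is marked, both $4i$ and $4i+1$ lie in $S\cup E$. The error is at least $1/u\ge1/s$.

\textbf{Case b} ($4i\notin f$): All other points of $\Delta(4i)$ are negative. So if $i$ is not marked, then $4i\in E\cup O$. The error is at least $(1-1/u)/s\ge1/(2s)$.

These cases apply whenever $i$ is unmarked and both $i$ and the marked site of its block are unseen. For each $i$, this has probability at least $(1-1/s)(1-2n/(ks^2))\ge1/4$. So the error, averaged over $h$, is at least $1/(8s)\ge\frac1{24}\sqrt{k/n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nodim}]
In the first instance, $\X=\R$ and $\calH$ is the class of cofinite sets. Jury publishes $f=\mathbb Z+\xi$ with $\xi$ uniform in $[0,1]$. Every user can reach $f$, and for each $h$ we have $f\subseteq h$ almost surely. So the expected error is zero.

By the downward L\"owenheim--Skolem theorem, this instance has a countable elementary substructure whose point set $\X_0$ contains $\mathbb Z$. This is our second instance. It satisfies the same first-order sentences as the first. Its improvement sets are unit balls in $\X_0$. Its concepts are exactly the cofinite subsets of $\X_0$, since the complement of a finite set is definable from the elements of that set.

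Fix a learner for the second instance that uses $n\ge1$ samples. Let $D$ be uniform on $Z=\{3,6,\dots,6n\}$. There are finitely many labeled samples, and $\X_0$ is countable. So there is a finite set $F\subseteq\X_0\setminus Z$ such that, for every labeled sample and every $x\in Z$,
\[
\pr\{f\text{ meets }\Delta(x)\setminus\{x\}\text{ but does not meet }\Delta(x)\cap F\}\le1/2.
\]
Let $h=\X_0\setminus(F\cup B)$, where $B$ is a uniformly random subset of $Z$. With probability at least $1/4$, the test user $x$ is not in the sample and the displayed event fails. Given this and given $f$, the label of $x$ is still uniform. If $x\in f$, Jury errs when $x$ is negative. If $f$ misses $\Delta(x)$, he errs when $x$ is positive. In the remaining case $x\in E$. The expected error is therefore at least $1/8$, for every $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

Throughout, $m=d-1$ and $\delta=10^{-3}$. We write $\gamma$ for the Gaussian distribution $\mathcal N(0,I/m)$ on $\R^m$. The notation $o(1)$ refers to $m\to\infty$, and it is uniform in Jury's classifier. We use three known facts.

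\begin{itemize}
\item[(F1)] \emph{Relative deviations} \citep{anthony}. For a class of sets of VC dimension at most $k$ and the empirical measure $P_N$ of $N\ge k$ iid draws from $P$, the probability that some set $A$ in the class has $P(A)-P_N(A)>t\sqrt{P(A)}$ is at most $4(2eN/k)^ke^{-Nt^2/4}$.
\item[(F2)] \emph{\v{S}id\'ak's inequality} \citep{sidak}. Centered jointly Gaussian variables satisfy $\pr\{|X_i|\le1\text{ for all }i\}\ge\prod_i\pr\{|X_i|\le1\}$.
\item[(F3)] \emph{Gaussian concentration} \citep{maurey}. For a closed set $K\subseteq\R^m$, we have $\gamma(K)\cdot\gamma\{g\mid\dist(g,K)\ge t\}\le e^{-mt^2/4}$.
\end{itemize}

{\bf A Polyhedron with Few Facets.}
We need a polyhedron that comes close to most of the unit sphere, while every slightly longer vector violates a constant fraction of its constraints.

\begin{lemma}\label{lem:poly}
There is a constant $\eta\in(0,1/4]$ such that for all large $m$ there are $u_1,\dots,u_N\in\R^m$ with the following properties, where $K=\{v\mid u_i\cdot v\le1\text{ for all }i\}$.\\
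(a) If $\|v\|\ge1+\delta$, then $u_i\cdot v>1$ for at least $\eta N$ indices $i$.\\
(b) $\gamma\{g\mid\dist(g,K)\ge\delta\}\le e^{-\delta^2m/8}$.
\end{lemma}

\begin{proof}
Let $\bar\Phi$ be the standard Gaussian upper tail. For a constant $\tau\ge1$ to be fixed below, put $p=\bar\Phi(\tau)$ and $q=\frac12\bar\Phi(\tau/(1+\delta))$. Draw the $u_i$ independently and uniformly from the sphere of radius $\sqrt m/\tau$.

A coordinate of $\tau u_i$ converges in law to a standard Gaussian. So for large $m$, every $v$ with $\|v\|\ge1+\delta$ has $\pr\{u_i\cdot v>1\}\ge q$. The sets $\{u\mid u\cdot v>1\}$ have VC dimension at most $m+1$. Apply (F1) with $t=\sqrt q/2$ and $N=\lceil C_0\,mq^{-1}\ln(1/q)\rceil$, where $C_0$ is a large absolute constant. With positive probability, (a) holds with $\eta=q/2$. Fix such vectors.

As $\tau\to\infty$, we have $\ln(1/p)\sim\tau^2/2$ and $\ln(1/q)\sim\tau^2/(2(1+\delta)^2)$. Hence $pq^{-1}\ln(1/q)\to0$, and we can fix $\tau$, independently of $m$, so that $4pN\le\delta^2m/8$. Under $g\sim\gamma$, each $u_i\cdot g$ is a centered Gaussian of variance $\tau^{-2}$. By (F2),
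\[
\gamma(K)\ge(1-2p)^N\ge e^{-4pN}\ge e^{-\delta^2m/8}.
\]
Now (b) follows from (F3).
\end{proof}

{\bf The Distribution.}
Choose a finite $\delta$-net inside $\{v\in K\mid\|v\|\le2\}$. Let $\pi(g)$ be the point of the net nearest to $g$, with ties broken in a fixed order. Then always $\pi(g)\in K$ and $\|\pi(g)\|\le2$. By Lem.~\ref{lem:poly}(b), a vector $g\sim\gamma$ satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
1-\delta\le\|g\|\le1+\delta\qquad\text{and}\qquad\|\pi(g)-g\|\le2\delta.
\end{equation}
Write points of $\R^d$ as $(v,z)$ with $v\in\R^m$ and $z\in\R$. Put $L=8/\delta+1$ and $z_j=(2j-1)/16$ for $0\le j\le L$. Thus $z_{L-1}$ and $z_L$ equal $1/\delta-1/16$ and $1/\delta+1/16$. Put $\rho_0=0$, and $\rho_j=\frac74\delta z_j$ for $j\ge1$. The chain layers and the outer layer are
\[
x_j(g)=(\rho_j\pi(g),\,z_j)\quad(0\le j\le L),\qquad\qquad x_*(g)=(2\pi(g),\,1/\delta).
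\]
The distribution $D$ picks one of these $L+2$ layers uniformly and evaluates it at $g\sim\gamma$. Its support is finite and has bounded radius. Layer $0$ is the single point $x_0=(0,-1/16)$.

{\bf The Targets.}
The facet halfspaces and the hidden halfspaces are, respectively,
\[
h^i=\{(v,z)\mid u_i\cdot v\le2\delta z\}\quad(1\le i\le N),\qquad h_w=\{(v,z)\mid w\cdot v\le\delta^2z/2\}\quad(w\in\R^m).
\]
All of them label $x_0$ negative. Every other support point has the form $(\rho\pi(g),z)$ with $0<\rho\le2\delta z$. Such a point belongs to every $h^i$, because $\pi(g)\in K$. Its first component has norm at most $4\delta z$, so the Gaussian tail bound gives
\begin{equation}\label{eq:hidden}
\pr_{w\sim\gamma}\{x\notin h_w\}\le e^{-\delta^2m/128}\qquad\text{for every support point }x\ne x_0.
\end{equation}
So these targets almost agree under $D$. The next lemma shows that no classifier does well against both families.

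\begin{lemma}\label{lem:key}
For $f\subseteq\R^d$, let $\alpha(f)=\frac1N\sum_i\err(f,h^i)$ and $\beta(f)=\ex_{w\sim\gamma}\,\err(f,h_w)$. For all large $m$ and every $f$,
\[
\alpha(f)+\beta(f)\ge\frac{\eta}{2(L+2)}.
\]
\end{lemma}

\begin{proof}
Draw $G,w\sim\gamma$ independently, and define
\[
G'=\sqrt{1-\delta^2}\,G+\delta w,\qquad G''=\sqrt{1-\delta^2}\,w-\delta G.
\]
Then $G'$ and $G''$ are independent with law $\gamma$, and $w=\delta G'+\sqrt{1-\delta^2}\,G''$. We use $G$ to index a user and $G'$ to index a destination tilted toward $w$.

With probability $1-o(1)$, all of $G,G',w$ satisfy \eqref{eq:typical}. In that case $\|G-G'\|\le2\delta$, and hence
\begin{equation}\label{eq:close}
\|\pi(G)-\pi(G')\|\le6\delta.
\end{equation}
Next, let $v$ be any function of $G'$ with $\|v\|\le3$. Given $G'$, the product $G''\cdot v$ is a centered Gaussian of variance at most $9/m$. So with probability $1-o(1)$, uniformly in the function,
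\begin{equation}\label{eq:tilt}
w\cdot v\ge\delta\,G'\cdot v-\delta^2.
\end{equation}

\textbf{Step 1 (Jury must reject the chain).}
Let $p_j=\pr\{x_j(G)\in f\}$, and let $\ell_j$ be the probability that $f$ errs on $x_j(G)$ under the target $h_w$. Then $\sum_{j=0}^L\ell_j\le(L+2)\beta(f)$. Since $x_0$ is negative, $p_0\le\ell_0$.

Fix $j\ge1$. The following two statements hold with probability $1-o(1)$. First, by \eqref{eq:close},
\[
\|x_j(G')-x_{j-1}(G)\|\le\tfrac18+2|\rho_j-\rho_{j-1}|+6\delta\rho_j<1.
\]
Second, \eqref{eq:typical} gives $G'\cdot\pi(G')\ge(1-\delta)(1-3\delta)$, so \eqref{eq:tilt} gives $w\cdot\pi(G')\ge0.9\,\delta$. Therefore $w\cdot\rho_j\pi(G')>\delta^2z_j/2$, which means that $x_j(G')\notin h_w$.

When both statements hold, $x_j(G')\in f$ implies that $x_{j-1}(G)$ lies in $f$ or in the enlargement set. Since $G'$ has the same law as $G$, we get $p_j\le p_{j-1}+\ell_{j-1}+o(1)$. As $L$ is a constant, summing gives
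\begin{equation}\label{eq:chain}
p_j+\ell_j\le\ell_0+\sum_{i=0}^j\ell_i+o(1)\le2(L+2)\beta(f)+o(1)\qquad\text{for all }j.
\end{equation}

\textbf{Step 2 (The outer layer needs destinations near the cone).}
Assign a \emph{destination} to each point $x$ of the outer layer as follows. If $x\in f$, it is $x$ itself. Otherwise it is a fixed point of $\Delta(x)\cap f$, and it is undefined if that set is empty. Jury errs on $x$ under any target that excludes its destination.

Call $g$ \emph{tame} if $x_*(g)$ has a destination $(v,z)$ with $\|v\|\le2(1+\delta)^2$. Suppose that $g$ is not tame. If $x_*(g)$ has no destination, Jury errs on it under every $h^i$. Otherwise, apply Lem.~\ref{lem:poly}(a) to $v/(2(1+\delta))$. Since $z\le1/\delta+1$, at least $\eta N$ indices satisfy $u_i\cdot v>2(1+\delta)\ge2\delta z$. Jury errs on $x_*(g)$ under each of the corresponding targets. Hence
\begin{equation}\label{eq:wild}
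\pr\{G'\text{ is not tame}\}\le(L+2)\,\alpha(f)/\eta.
\end{equation}

\textbf{Step 3 (The chain can reach these destinations).}
Suppose that $G'$ is tame, with destination $y=(v,z)$, and that $G,G',w$ satisfy \eqref{eq:typical}. Put $a=2\pi(G')$ and $t=z-1/\delta$. Then $\|v-a\|^2\le1-t^2$ and $\|a\|\ge2-6\delta$. Expanding the squares gives
\[
\big\|v-\tfrac78a\big\|^2=\tfrac78\|v-a\|^2+\tfrac18\|v\|^2-\tfrac7{64}\|a\|^2\le\tfrac78(1-t^2)+0.068,
\]
where we used $\frac12(1+\delta)^4-\frac7{64}(2-6\delta)^2<0.068$. Let $j=L$ if $t\ge0$, and $j=L-1$ otherwise. Then $(z-z_j)^2=t^2-|t|/8+1/256$. Since $|t|\le1$,
\[
\big\|y-(\tfrac78a,\,z_j)\big\|^2\le\tfrac78+\tfrac18(t^2-|t|)+0.068+\tfrac1{256}<0.98^2.
\]
Moreover $|\rho_j-\frac74|=\frac7{64}\delta$, so \eqref{eq:close} gives $\|x_j(G)-(\frac78a,z_j)\|\le11\delta$. It follows that $y\in\Delta(x_j(G))$.

\textbf{Step 4 (These destinations are false positives).}
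Under the same assumptions, $\|v-2G'\|\le1+4\delta$, and so
\[
G'\cdot v\ge\|G'\|\,(2\|G'\|-1-4\delta)\ge0.99.
\]
The vector $v$ is a function of $G'$ of norm at most $3$, if we set it to $0$ when $G'$ is not tame. By \eqref{eq:tilt}, outside an event of probability $o(1)$ we have $w\cdot v\ge0.9\,\delta>\delta^2z/2$. Thus $y\in f\setminus h_w$.

By Steps 3 and 4, outside an event of probability $o(1)$, tameness of $G'$ implies that $x_{L-1}(G)$ or $x_L(G)$ lies in $f$ or in the enlargement set. By \eqref{eq:chain},
\[
\pr\{G'\text{ is tame}\}\le4(L+2)\beta(f)+o(1).
\]
Adding \eqref{eq:wild} and using $\eta\le1/4$, we obtain $1-o(1)\le(L+2)(\alpha(f)+\beta(f))/\eta$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $\epsilon_0=\eta/(8(L+2))$, and consider a learner with $n\le\epsilon_0e^{\delta^2m/128}$ samples. Let $f_0$ be its output on a sample from $D$ in which $x_0$ is labeled negative and all other points are labeled positive.

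Under every $h^i$, this is the true labeling. Under $h_w$, with $w\sim\gamma$ independent of $f_0$, it is the true labeling except with probability at most $\epsilon_0$, by \eqref{eq:hidden}. So the learner's average error over the facet halfspaces, plus its average error over the hidden halfspaces, is at least
\[
\ex[\alpha(f_0)+\beta(f_0)]-\epsilon_0\ge3\epsilon_0,
\]
by Lem.~\ref{lem:key}. One of the two averages exceeds $\epsilon_0$, and hence so does the expected error for some single target. All targets are halfspaces through the origin. Taking $c=\delta^2/256$ completes the proof.
\end{proof}

\end{document}
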